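\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Main Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ran}{\R_{\mathrm{an}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Kullback--Leibler and Total-Variation Costs on O-minimal Densities\\
Can Destroy Strategic PAC Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filmus, Moran, Nesterova, Rosenfeld and Shlimovich showed that strategic
behavior preserves PAC learnability when hypotheses and costs are definable in
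$\R_{\exp}$. Their argument works in every o-minimal structure, and they also
treat two costs given by integrals: Kullback--Leibler (KL) divergence and total
variation (TV) between Gaussians. We show that there is no general extension to
such costs. For each divergence we give an explicit o-minimal family of smooth
densities, arbitrarily close to a Gaussian location family, on which halfspaces
in $\R^3$ have infinite strategic VC dimension at every nontrivial radius. For
location families we find the exact threshold in the dimension: TV always
preserves learnability on the line and can fail in the plane, while KL can fail
already on the line. The underlying reason is that parametric integration does
not preserve o-minimality. In fact, every compactly supported smooth function on
the line is a parametric integral of a function definable in an o-minimal
structure.
\end{abstract}

\section{Introduction}

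In strategic classification, the agents being classified respond to the
classifier: an agent is accepted whenever it can afford to move to an accepted
point~\cite{HMPW}. Sometimes the object being classified is a probability
distribution. A manufacturer seeking certification may be judged by the
parameters of its production process, and may be able to retune the process as
long as the output distribution changes little. The affordable moves then form a
ball in a statistical divergence.

Filmus et al.~\cite{FMNRS} proved that learnability survives strategic behavior
if the hypotheses and the neighborhoods of affordable moves are definable in
$\R_{\exp}$. The only property of $\R_{\exp}$ used in the proof is o-minimality.
A divergence between densities, however, is an integral, and integration is not
a first-order operation. They handle Gaussian families by inspection: KL has a
closed form, and TV becomes definable once a Pfaffian function, the error
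function, is added to the language. They list integration in general among the
limitations of their framework. This leaves a basic question:
\emph{if the densities and the hypotheses are definable in one o-minimal
structure, is the strategic class learnable under KL or TV neighborhoods?}

There are good reasons to expect so. Antiderivatives in one variable can be
added to any o-minimal structure~\cite{Spe}, and parametric integrals of
globally subanalytic functions are o-minimal~\cite{CLR,CM}. We show that the
answer is nevertheless negative.

\paragraph{An integral can uncover a hidden oscillation.}
Consider the function
\begin{equation}\label{eq:G}
G(s)=e^{-s}\sin s+\int_0^\infty\frac{e^{-s\tau}}{1+(\tau-1)^2}\,d\tau,
\qquad s\ge1,
\end{equation}
which solves $G''+2G'+2G=1/s$. By a theorem of Rolin, Sanz and
Sch\"afke~\cite{RSS}, combined with~\cite{Spe}, the expansion $\R_{\exp,G}$ of
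$\R_{\exp}$ by $G$ is o-minimal. In particular, no first-order formula can
separate the first summand of~\eqref{eq:G} from the second. One integration can,
since the integrand is elementary. Our constructions arrange for a divergence to
carry out a subtraction of this kind.

\subsection{Overview of Main Results}
\begin{itemize}
\item \textbf{Linear classifiers can fail next to Gaussians.}
On a Gaussian location family, KL and TV balls are Euclidean, so halfspaces
remain halfspaces. An arbitrarily small perturbation definable in $\R_{\exp,G}$
makes them non-learnable at all radii simultaneously.
\item \textbf{Pfaffian functions do not suffice, even for elementary densities.}
There is a family definable in $\R_{\exp}$ itself whose KL neighborhoods destroy
the learnability of an o-minimal hypothesis class. These neighborhoods lie
outside all the o-minimal structures used in~\cite{FMNRS}.
\item \textbf{The threshold for location families.}
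The Gaussian TV example of~\cite{FMNRS} extends, qualitatively, to every
o-minimal density on the line, but not to the plane. The Gaussian KL example
does not extend even on the line.
\item \textbf{Integrals of tame functions are arbitrary.}
Every compactly supported smooth function on $\R$ is a parametric integral of a
smooth o-minimal function.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prel} fixes notation and Section~\ref{sec:main} states the
results. Sections~\ref{sec:related} and~\ref{sec:disc} discuss earlier work and
what remains open. Section~\ref{sec:back} records the theorems we quote. The
proofs occupy Sections~\ref{sec:explicit}--\ref{sec:location}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Definability.}
A \emph{structure} is an expansion of the real field, and formulas may use real
constants. A structure is \emph{o-minimal} if its definable subsets of $\R$ are
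finite unions of points and intervals~\cite{vdD}. We write $\Ran$ for the
expansion by restricted analytic functions. A family of densities $(p_\theta)$
is definable if $(\theta,z)\mapsto p_\theta(z)$ is definable. Smoothness
($C^\infty$) and analyticity of a family also refer to this map.

\paragraph{Strategic classification.}
We identify a hypothesis with its positive region $H\subseteq\R^l$. Given
neighborhoods $\cN=\{N_\theta:\theta\in\R^l\}$, put
$H^\cN=\{\theta:N_\theta\cap H\ne\emptyset\}$ and
$\cH^\cN=\{H^\cN:H\in\cH\}$. If $\VC(\cH^\cN)=\infty$, then $\cH^\cN$ is not PAC
learnable.

\paragraph{Divergence neighborhoods.}
Let $\KL(p,q)=\int p\log(p/q)$, with the natural logarithm, and let
$\TV(p,q)=\frac12\int|p-q|=1-\int\min(p,q)$. A family
$(p_\theta)_{\theta\in\R^l}$, a divergence $d\in\{\KL,\TV\}$ and a radius $r$
determine the neighborhood system $\cN_{d,r}$ given by
\[
N_\theta=\{\theta':d(p_\theta,p_{\theta'})\le r\}.
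\]
A radius is \emph{nontrivial} if $0<r<\infty$ for KL, or $0<r<1$ for TV. The
\emph{location family} of a density $p$ on $\R^l$ is $p_\theta(z)=p(z-\theta)$.
The standard Gaussian density on $\R^n$ is denoted by $\gamma_n$.

\section{Main results}\label{sec:main}

\subsection{Explicit non-learnability}

Let $\Gamma_\theta(z,t)=\gamma_3(z-\theta)\gamma_2(t)$ for $\theta\in\R^3$. This
is a family of Gaussians on $\R^5$, on which halfspaces have strategic VC
dimension $4$ under either divergence.

\begin{maintheorem}[Divergence costs can destroy linear classification]
\label{main:linear}
Let $d\in\{\KL,\TV\}$ and $\eta>0$, and let $\cH$ be the class of closed
halfspaces in $\R^3$. There is a smooth family $(p_\theta)_{\theta\in\R^3}$ of
positive densities on $\R^5$, definable in the o-minimal structure
$\R_{\exp,G}$, such that $\sup_\theta\TV(p_\theta,\Gamma_\theta)\le\eta$ and
\[
\VC(\cH^{\cN_{d,r}})=\infty\qquad\text{for every nontrivial radius }r.
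\]
For $d=\KL$ the family is real analytic.
\end{maintheorem}

The proof starts from Euclidean balls centered on a line. A plane tangent to the
surrounding cylinder touches all of them. The perturbation dents the balls
slightly, and a point of tangency survives exactly when a certain number is an
integer. The Chinese remainder theorem then produces every labeling.

The function $G$ can also be moved from the densities into the hypotheses. Write
$\cP(\Ran)$ for the Pfaffian closure of $\Ran$ (Theorem~\ref{thm:pfaff}). It
expands $\R_{\exp}$, the restricted Pfaffian structure, and the expansions by
globally defined Pfaffian functions considered in~\cite{FMNRS}.

\begin{maintheorem}[Elementary densities escape the Pfaffian setting]
\label{main:elementary}
For every $\eta>0$ there are a real-analytic family
$(p_\theta)_{\theta\in\R^3}$ definable in $\R_{\exp}$, with
$\sup_\theta\TV(p_\theta,\Gamma_\theta)\le\eta$, and a class $\cH$ definable in
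$\R_{\exp,G}$ with two parameters, such that $\VC(\cH^{\cN_{\KL,r}})=\infty$ for
every $r>0$. Consequently, for no $r>0$ is $\cN_{\KL,r}$ definable in
$\cP(\Ran)$.
\end{maintheorem}

\subsection{Location families}

In the families above, the shape of the density varies with $\theta$. The next
theorem shows that this is not needed.

\begin{maintheorem}[The threshold for location families]\label{main:location}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p$ be a density on $\R$ and $\cH$ a class with $k$ parameters,
definable in the same o-minimal structure. On the location family of $p$, the
class $\cH^{\cN_{\TV,r}}$ has growth function $O(m^k)$ and is PAC learnable, for
every $r$.
\item[(b)] For every $r\in(0,1)$ there is a smooth compactly supported density
on $\R^2$, definable in an o-minimal expansion of $\R_{\exp}$, on whose location
family the class $\cH$ of singletons has $\VC(\cH^{\cN_{\TV,r}})=\infty$.
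\item[(c)] For every $r>0$ there is a smooth positive density on $\R$ with
exponential tails, definable in an o-minimal expansion of $\R_{\exp}$, on whose
location family the class $\cH$ of singletons has
$\VC(\cH^{\cN_{\KL,r}})=\infty$.
\end{enumerate}
\end{maintheorem}

Singletons form a semialgebraic class of VC dimension $1$. Taking products with
Gaussians gives non-learnable location families in all higher dimensions. Part
(a) is a short consequence of known results, and shows that the dimension in (b)
is the least possible.

\subsection{Integrals of tame functions}

For parts (b) and (c) we need more freedom than~\eqref{eq:G} offers. The method
that provides it also gives the following statement.

\begin{maintheorem}[Every smooth function is a tame integral]\label{main:all}
For every compactly supported smooth $f\colon\R\to\R$ there is a compactly
supported smooth $g\colon\R^2\to\R$, definable in an o-minimal expansion of
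$\R_{\exp}$, such that $\int g(x,t)\,dt=f(x)$ for all $x\in\R$.
\end{maintheorem}

By a criterion of Le Gal~\cite{LG}, a restricted smooth function is o-minimal as
soon as its Taylor coefficients satisfy few algebraic relations. This condition
concerns finitely many points at a time. We impose an integral identity that
leaves every finite collection of Taylor coefficients free, and take a generic
solution.

\section{Related work}\label{sec:related}

\paragraph{Strategic non-learnability.}
Finite VC dimension is known not to survive strategic or adversarial
behavior~\cite{MHS,ZC,SVXY,FMNRS}. In particular, Sundaram et al.~\cite{SVXY}
show that linear classifiers can fail when each instance has its own freely
chosen cost. Bhusal et al.~\cite{BDMMW} construct Riemannian metrics whose unit
balls have infinite VC dimension. Closest to our question, Filmus et
al.~\cite{FMNRS} obtain non-learnability in any structure that defines
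$\mathbb Z$, and single out periodicity as an obstruction. These constructions
place the complexity directly in the hypotheses or the cost. In ours the cost is
a standard divergence, and the densities and hypotheses together are o-minimal.

\paragraph{Integration in o-minimal structures.}
Parametric integrals of globally subanalytic functions, and of their products
with logarithms of such functions, are definable in
$\R_{\mathrm{an},\exp}$~\cite{CLR,CM}. Kaiser~\cite{Kai} studies in general when
the parametric integrals of an o-minimal structure are definable in an o-minimal
expansion. That this always holds for Lebesgue measure is a conjecture often
attributed to van den Dries and Kaiser. Identity~\eqref{eq:G} and Main
Theorem~\ref{main:all} each refute it. We know of no earlier statement of a
counterexample.

\paragraph{Incompatible structures.}
Rolin, Speissegger and Wilkie~\cite{RSW} found o-minimal structures with no
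common o-minimal expansion. Rolin, Sanz and Sch\"afke~\cite{RSS} obtained such
structures from different solutions of one differential system, of the kind used
in Lemma~\ref{lem:G}. The o-minimality of $G$ is an instance of their theorem.
What we add at that step is the observation that an incompatible solution is a
parametric integral of an $\R_{\exp}$-definable function. Le Gal~\cite{LG}
obtained incompatible structures from generic smooth functions, and
Lemma~\ref{lem:generic} is a relative form of his genericity theorem.

\section{Discussion}\label{sec:disc}

\paragraph{Summary of results.}
O-minimality of a statistical model gives no strategic learning guarantee under
KL or TV costs, even for smooth models that are uniformly close to Gaussian. An
extension of~\cite{FMNRS} to integral costs must use further properties of the
model or of the structure, as Main Theorem~\ref{main:location}(a) does.

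\paragraph{Limitations.}
We do not settle the case in which the densities and the hypotheses are
\emph{both} definable in $\R_{\exp}$. Main Theorems~\ref{main:linear}
and~\ref{main:elementary} each use $G$ on one of the two sides. The location
families depend on $r$ and come from a Baire category argument. All our
shattered sets rely on very small differences in cost, so the results do not
address learning with a margin.

\paragraph{Open directions.}
The first question is the pure $\R_{\exp}$ case. By Main
Theorem~\ref{main:elementary}, it cannot be resolved by defining the
neighborhoods with Pfaffian functions. A second question is whether a
counterexample can be sharply o-minimal, that is, can have the quantitative
tameness behind the explicit bounds of~\cite{FMNRS}.

\section{Technical Background}\label{sec:back}

We quote four results. The first is the argument of
\cite[Main Theorem~2]{FMNRS}, which applies the growth bound of Johnson and
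Laskowski to the formula defining $\cH^\cN$.

\begin{theorem}[\cite{JL,FMNRS}]\label{thm:growth}
If a class $\cH$ with $k$ parameters and a neighborhood system $\cN$ are
definable in the same o-minimal structure, then $\cH^\cN$ has growth function
$O(m^k)$. In particular, it has finite VC dimension and is PAC learnable.
\end{theorem}

\begin{theorem}[Pfaffian closure~\cite{Spe}]\label{thm:pfaff}
Every o-minimal structure $\cR$ has an o-minimal expansion $\cP(\cR)$, its
Pfaffian closure. It defines all Pfaffian functions on $\R^n$, including $\exp$,
and the antiderivatives of every continuous $\cR$-definable function on an open
interval. If $\cR'$ is an o-minimal expansion of $\cR$, then $\cP(\cR')$ expands
$\cP(\cR)$.
\end{theorem}

\begin{theorem}[Rolin--Sanz--Sch\"afke~\cite{RSS}, Poincar\'e rank one]
\label{thm:rss}
Consider a system $x^2y'=A(x,y)$, where $A$ is real analytic near
$0\in\R^{1+n}$ and $A(0,0)=0$. Suppose that the eigenvalues of
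$\partial_yA(0,0)$ are nonzero and have pairwise distinct arguments. Let
$\hat y$ be the formal power series solution without constant term. Suppose
that, for each eigenvalue, the Borel sums of $\hat y$ on the two sides of the
corresponding singular direction differ. Then for every solution
$y\colon(0,x_0]\to\R^n$ with asymptotic expansion $\hat y$ at $0$, the expansion
of $\Ran$ by $y$ is o-minimal.
\end{theorem}

For $F\in C^\infty(\R)$ and $x=(x_1,\dots,x_n)$, let
$j^mF(x)=(F^{(j)}(x_i))_{1\le i\le n,\,0\le j\le m}\in\R^{n(m+1)}$. Call $F$
\emph{strongly transcendental} if for every $n$ and every $n$-tuple $x$ of
distinct reals there is a constant $C$ such that
\[
\trdeg_{\mathbb Q}\bigl(x,j^mF(x)\bigr)\ge n(m+2)-C\qquad\text{for all }m.
\]

\begin{theorem}[Le Gal~\cite{LG}]\label{thm:legal}
If $F$ is strongly transcendental, then the expansion of the real field by
$F|_{[0,1]}$ is o-minimal.
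\end{theorem}

Strong transcendence is invariant under rational affine changes of variable.
Together with Theorem~\ref{thm:pfaff}, this shows that the restriction of such
an $F$ to any compact interval is definable in an o-minimal expansion of
$\R_{\exp}$.

\paragraph{Bumps and cutoffs.}
Let $\varphi(t)=c\exp\bigl(-1/(t(1-t))\bigr)$ on $(0,1)$ and $\varphi=0$
elsewhere, with $c$ chosen so that $\int\varphi=1$. Let $\rho$ be the smooth
nondecreasing function equal to $0$ for $t\le0$, to $1$ for $t\ge1$, and to
$e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. A \emph{cutoff} is a smooth
compactly supported $[0,1]$-valued function definable in $\R_{\exp}$. Using
$\rho$, one can make a cutoff equal to $1$ on a given compact interval and
supported in a given neighborhood of it.

\section{Proofs of Main Theorems~\ref{main:linear} and~\ref{main:elementary}}
\label{sec:explicit}

We first write an oscillating function as the Gaussian average of a definable
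one. We then build this average into each divergence.

\subsection{An explicit oscillating integral}

\begin{lemma}\label{lem:G}
The structure $(\Ran,G)$ is o-minimal. Hence $\cR^*=\cP(\Ran,G)$ is an o-minimal
expansion of both $\R_{\exp,G}$ and $\cP(\Ran)$.
\end{lemma}

\begin{proof}
Put $\lambda=1-i$. With $y=y_1+iy_2$, the equation $x^2y'=\lambda y-x$ is the
real system
\[
x^2y_1'=y_1+y_2-x,\qquad x^2y_2'=y_2-y_1,
\]
whose eigenvalues are $\lambda$ and $\bar\lambda$. Its formal solution is
$\hat y_1+i\hat y_2=\sum_{n\ge0}n!\,(x/\lambda)^{n+1}$. The Borel transforms of
$\hat y_1+i\hat y_2$ and $\hat y_1-i\hat y_2$ are $1/(\lambda-\tau)$ and
$1/(\bar\lambda-\tau)$. By the residue theorem, the Borel sum of the first jumps
by $\pm2\pi i e^{-\lambda/x}$ across the direction of $\lambda$. That of the
second jumps by $\pm2\pi i e^{-\bar\lambda/x}$ across the direction of
$\bar\lambda$. Thus Theorem~\ref{thm:rss} applies to the system.

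The function
\[
y(x)=e^{-\lambda/x}+\int_0^\infty\frac{e^{-\tau/x}}{\lambda-\tau}\,d\tau
\]
is a solution. It has the formal solution as its asymptotic expansion, by
Watson's lemma and because $\operatorname{Re}\lambda>0$. Taking imaginary parts
gives $y_2(1/s)=G(s)$. On any remaining compact part of $[1,\infty)$, the
function $G$ is definable in $\Ran$. The last assertion follows from
Theorem~\ref{thm:pfaff}.
\end{proof}

For $y\in\R$ and $t\in\R^2$, put $s=3\pi/2+2\pi e^y$ and $\tau=|t|^2/2$, and
define
\[
J(y)=e^{-s}+G(s),\qquad
\iota(y,t)=\frac{e^{-(s-1)\tau}}{1+(\tau-1)^2},\qquad
g(y,t)=J(y)-\iota(y,t).
\]
These functions are real analytic. The function $\iota$ is definable in
$\R_{\exp}$, and $J$ and $g$ are definable in $\R_{\exp,G}$. Since $s>4$, we
have $0\le J\le2e^{-s}+1/s<1$ and $0<\iota\le1$, so $|g|\le1$. Under $\gamma_2$,
the variable $\tau$ has density $e^{-\tau}$ on $(0,\infty)$.
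Therefore~\eqref{eq:G} gives
\begin{equation}\label{eq:h}
h(y):=\int g(y,t)\gamma_2(t)\,dt=e^{-s}(1+\sin s)
=e^{-s}\bigl(1-\cos(2\pi e^y)\bigr).
\end{equation}
Thus $h\ge0$, and $h(y)=0$ exactly when $e^y$ is an integer.

\begin{lemma}\label{lem:crt}
For every $n\ge1$ and $c>0$ there are $x_1,\dots,x_n\in\R$ and $y_S\in[0,c]$,
for $S\subseteq[n]$, such that $h(x_i+y_S)=0$ if and only if $i\in S$.
\end{lemma}

\begin{proof}
Take distinct primes $q_1,\dots,q_n$ with product $Q$, and an integer
$N\ge Q/c$. By the Chinese remainder theorem there is an integer
$n_S\in[N,N+Q)$ that is divisible by $q_i$ exactly when $i\in S$. Put
$x_i=\log(N/q_i)$ and $y_S=\log(n_S/N)$. Then $0\le y_S\le Q/N\le c$ and
$e^{x_i+y_S}=n_S/q_i$.
\end{proof}

\begin{lemma}[Dented balls]\label{lem:dent}
Let $\Psi$ be strictly increasing on $[0,\infty)$. Suppose that a family
$(p_\theta)_{\theta\in\R^3}$ has the following properties for every
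$\theta=(x,0,0)$.
\begin{enumerate}
\item[(i)] $d(p_\theta,p_{\theta'})\ge\Psi(|\theta'-\theta|)$ for all $\theta'$.
\item[(ii)] If $\theta'=(x,y,v)$ with $v>0$ and $0\le y\le v/2$, then equality
holds in (i) if and only if $h(x+y)=0$.
\end{enumerate}
Then closed halfspaces have infinite strategic VC dimension under
$\cN_{d,\Psi(R)}$ for every $R>0$.
\end{lemma}

\begin{proof}
For $0\le y\le R/3$, put $v=\sqrt{R^2-y^2}\ge2y$ and
$H_y=\{\theta':y\theta'_2+v\theta'_3\ge R^2\}$. By (i), the neighborhood of
$(x,0,0)$ lies in the Euclidean ball of radius $R$ around that point. The
halfspace $H_y$ meets this ball only at $(x,y,v)$. By (ii), the strategic label
of $(x,0,0)$ under $H_y$ is $1$ exactly when $h(x+y)=0$. Lemma~\ref{lem:crt}
with $c=R/3$ now gives shattered sets of every size.
\end{proof}

\subsection{KL neighborhoods}

Fix $0<\varepsilon<\min(1,\eta)$. For $f\in\{g,-\iota\}$, define
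\begin{align*}
m^f_\theta(t)&=\theta_3\sqrt{1+\varepsilon e^{-\theta_3^2}f(\theta_1+\theta_2,t)},\\
p^f_\theta(z,t)&=\gamma_2(t)\,
\gamma_3\bigl(z-(\theta_1,\theta_2,m^f_\theta(t))\bigr).
\end{align*}
This is a real-analytic family of positive densities. Since
$|m^f_\theta(t)-\theta_3|\le\varepsilon|\theta_3|e^{-\theta_3^2}\le\varepsilon$,
we have $\TV(p^f_\theta,\Gamma_\theta)\le\varepsilon$.

Conditionally on $t$, these laws are Gaussian with identity covariance. So KL is
half the average squared distance between the conditional means. For
$\theta=(x,0,0)$ and any $\theta'$, writing $v=\theta'_3$, we get
\begin{equation}\label{eq:kl}
2\,\KL(p^f_\theta,p^f_{\theta'})=|\theta'-\theta|^2
+\varepsilon v^2e^{-v^2}\int f(\theta'_1+\theta'_2,t)\gamma_2(t)\,dt .
\end{equation}

\begin{proof}[Proof of Main Theorem~\ref{main:linear} for KL]
Take $f=g$. The family is definable in $\R_{\exp,G}$, which is o-minimal by
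Lemma~\ref{lem:G}. By~\eqref{eq:h} and~\eqref{eq:kl}, Lemma~\ref{lem:dent}
applies with $\Psi(R)=R^2/2$.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:elementary}]
Take $f=-\iota$, so that the family is definable in $\R_{\exp}$. Put
\[
Q(\theta)=\theta_2^2+\theta_3^2
-\varepsilon\theta_3^2e^{-\theta_3^2}J(\theta_1+\theta_2),
\qquad
H_{y,R}=\{\theta:\theta_2=y,\ Q(\theta)\ge R^2\},
\]
and let $\cH=\{H_{y,R}:y,R\in\R\}$. Since $-\iota=g-J$, equation~\eqref{eq:kl}
becomes
\[
2\,\KL(p^f_\theta,p^f_{\theta'})=(\theta'_1-x)^2+Q(\theta')
+\varepsilon v^2e^{-v^2}h(\theta'_1+\theta'_2).
\]
Let $R=\sqrt{2r}$ and $0\le y<R$. For $\theta'\in H_{y,R}$ the right-hand side
is at least $R^2$. Equality holds exactly when $\theta'_1=x$, $Q(\theta')=R^2$
and $v^2h(x+y)=0$.

Now $Q(x,y,0)=y^2<R^2$, and $Q(x,y,v)\to\infty$ as $v\to\infty$. So the equation
$Q(x,y,v)=R^2$ has a solution, and all its solutions are nonzero. Thus the
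strategic label of $(x,0,0)$ under $H_{y,R}$ is $1$ exactly when $h(x+y)=0$.
Lemma~\ref{lem:crt} gives infinite VC dimension.

If $\cN_{\KL,r}$ were definable in $\cP(\Ran)$, then it and $\cH$ would both be
definable in $\cR^*$. This contradicts Theorem~\ref{thm:growth}.
\end{proof}

\subsection{TV neighborhoods}

\begin{proof}[Proof of Main Theorem~\ref{main:linear} for TV]
\textbf{The family.}
Let $\beta$ be a nonzero cutoff on $\R^3$ supported in $\{|\zeta|\le1/10\}$, and
let $e_3=(0,0,1)$. For $v\ne0$, put
\[
\sigma(v)=e^{-v^2-1/v^2},\qquad
\psi_v(\zeta)=\sigma(v)\bigl(\beta(\zeta/v)-\beta(\zeta/v+e_3)\bigr),
\]
and put $\psi_0=0$. Since $\sigma$ is flat at $0$, the function $\psi$ is smooth
in $(v,\zeta)$. Also $\int\psi_v=0$ and $|\psi_v|\le\sigma(v)$. Let
$c_0=\gamma_3(0)$, fix $0<\varepsilon<c_0\min(\eta,1/5)$, and define
\[
p_\theta(z,t)=\gamma_2(t)\Bigl(\gamma_3(z-\theta)
+\varepsilon\,g(\theta_1+\theta_2,t)\,\psi_{\theta_3}(z-\theta)\Bigr).
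\]
On the support of $\psi_v$ we have $|\zeta|\le1.1|v|$, and hence
$\gamma_3(\zeta)\ge c_0\sigma(v)$. Therefore
$|p_\theta/\Gamma_\theta-1|\le\varepsilon/c_0$. So $p_\theta$ is a positive
density within $\eta$ of $\Gamma_\theta$. The family is smooth and definable in
$\R_{\exp,G}$.

\textbf{Condition (i).}
Let $\Psi(R)$ be the TV distance between standard Gaussians whose means are at
distance $R$. This is an increasing bijection from $[0,\infty)$ to $[0,1)$. Fix
$\theta=(x,0,0)$, so that $p_\theta=\Gamma_\theta$. Write $u=\theta'-\theta$,
$v=u_3$ and $\zeta=z-\theta'$, and let
\[
A=\{\zeta:|\zeta|\le|\zeta+u|\}
=\{\zeta:\langle\zeta,u\rangle\ge-|u|^2/2\}.
\]
Comparing the probabilities of the event $\zeta\in A$ gives
\begin{equation}\label{eq:tv}
\TV(p_\theta,p_{\theta'})\ge\Psi(|u|)
+\varepsilon\,h(\theta'_1+\theta'_2)\int_A\psi_v .
\end{equation}
The negative bump of $\psi_v$ is its positive bump translated by $-ve_3$. Since
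$\langle ve_3,u\rangle=v^2\ge0$, the condition $\zeta-ve_3\in A$ implies
$\zeta\in A$. Hence $\int_A\psi_v\ge0$, which proves (i).

\textbf{Condition (ii).}
Let $u=(0,y,v)$ with $v>0$ and $0\le y\le v/2$. On the positive bump,
$|\zeta|\le0.1v$ and $|\zeta+u|\ge0.9v$. On the negative bump, $|\zeta|\ge0.9v$
and $|\zeta+u|\le0.6v$. So the first lies in $A$, the second lies outside $A$,
and $\int_A\psi_v>0$. On both bumps,
\[
|\gamma_3(\zeta)-\gamma_3(\zeta+u)|
\ge c_0\bigl(e^{-0.18v^2}-e^{-0.405v^2}\bigr)
\ge\tfrac{c_0}5v^2e^{-v^2}\ge\tfrac{c_0}5\sigma(v)>\varepsilon\sigma(v).
\]
Thus $p_{\theta'}-p_\theta$ has the same sign as
$\Gamma_{\theta'}-\Gamma_\theta$ everywhere, and~\eqref{eq:tv} is an equality.
This proves (ii), and Lemma~\ref{lem:dent} completes the proof.
\end{proof}

\section{Proof of Main Theorem~\ref{main:all}}\label{sec:generic}

This section does not use Theorem~\ref{thm:rss}. We give $C^\infty(\R)$ the
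Fr\'echet topology of locally uniform convergence of all derivatives.

\begin{lemma}[Relative genericity]\label{lem:generic}
Let $X$ be a Fr\'echet space, let $L\colon X\to C^\infty(\R)$ be continuous and
linear, and let $F_0\in C^\infty(\R)$. Suppose that $\xi\mapsto j^m(L\xi)(x)$ is
onto $\R^{n(m+1)}$ for all $n,m$ and all $n$-tuples $x$ of distinct reals. Then
$F_\xi=F_0+L\xi$ is strongly transcendental for some $\xi\in X$.
\end{lemma}

\begin{proof}
Fix $n,m$ and put $N=n(m+1)$. Let $V\subseteq\R^{n+N}$ be a real algebraic set
defined over $\mathbb Q$ with $\dim V<N$. Let $K\subseteq\R^n$ be a compact box
with rational corners, all of whose points have distinct coordinates. The set
\[
O_{V,K}=\{\xi:(x,j^mF_\xi(x))\notin V\text{ for all }x\in K\}
\]
is open, since $K$ is compact and $V$ is closed.

It is also dense. Surjectivity of a linear map between finite-dimensional spaces
is an open condition. By compactness, there are therefore a finite-dimensional
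subspace $U\subseteq X$ and an open set $K'\supseteq K$ such that
$u\mapsto j^m(Lu)(x)$ maps $U$ onto $\R^N$ for each $x\in K'$. For any $\xi$,
the map
\[
K'\times U\to\R^{n+N},\qquad(x,u)\mapsto(x,j^mF_{\xi+u}(x))
\]
is then a submersion. The set $V$ is a finite union of smooth submanifolds of
codimension greater than $n$. Its preimage is thus a finite union of
submanifolds of dimension less than $\dim U$, and projects to a null subset of
$U$. Hence $\xi+u\in O_{V,K}$ for arbitrarily small $u$.

There are countably many choices of $(n,m,V,K)$, so by Baire's theorem some
$\xi$ lies in every $O_{V,K}$. A point of $\R^{n+N}$ of transcendence degree
less than $N$ lies on one of the sets $V$. Therefore
$\trdeg_{\mathbb Q}(x,j^mF_\xi(x))\ge n(m+1)$ for all $m$ and all tuples $x$ of
distinct reals. This is strong transcendence with $C=n$.
\end{proof}

Let $\delta$ be the Dirac mass at $0$. For a measure or integrable function
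$\mu$ with compact support, write $(\mu\star F)(x)=\int F(x+t)\,\mu(dt)$. These
operators on $C^\infty(\R)$ are continuous and commute with one another.

\begin{lemma}\label{lem:indep}
The distributions $\delta^{(j)}(\cdot-x)$, $\varphi^{(j)}(\cdot-x)$ and
$(\varphi^2)^{(j)}(\cdot-x)$, for $j\ge0$ and $x\in\R$, are linearly
independent.
\end{lemma}

\begin{proof}
The terms with $\delta$ are independent, so a nontrivial relation must involve
$\varphi$ or $\varphi^2$. Translate it so that the least shift among those terms
is $0$. On a short interval to the right of $0$ it becomes a nontrivial relation
among the functions $\varphi^{(j)}$ and $(\varphi^2)^{(j)}$. As
$t\downarrow0$,
\[
\varphi^{(j)}(t)\sim t^{-2j}\varphi(t),\qquad
(\varphi^2)^{(j)}(t)\sim2^jt^{-2j}\varphi(t)^2.
\]
These orders of magnitude are pairwise distinct, which is a contradiction.
\end{proof}

\begin{proposition}[Tame solutions of an integral identity]\label{prop:hide}
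Let $(\mu,\nu)$ be $(\delta,\varphi)$ or $(\varphi,\varphi^2)$. For every
$w\in C^\infty(\R)$ there is a strongly transcendental $F$ such that
\[
(\mu\star F)(x)+(\nu\star F)(x+3)=(\mu\star w)(x)\qquad(0\le x\le1).
\]
\end{proposition}

\begin{proof}
Let $X$ be the Fr\'echet space of pairs $(u,v)$ of smooth functions on $\R$ with
$v=0$ on $E=[0,2]\cup[3,5]$. Take a cutoff $\chi$ equal to $1$ near $[0,2]$ and
supported in $(-\frac12,\frac52)$. Put
\[
F_{u,v}(t)=\chi(t)\,(w+\nu\star u)(t)-\chi(t-3)\,(\mu\star u)(t-3)+v(t).
\]
Both $\mu$ and $\nu$ are supported in $[0,1]$. So for $F=F_{u,v}$ and
$x\in[0,1]$, the left-hand side of the required identity is the value at $x$ of
\[
\mu\star w+\mu\star(\nu\star u)-\nu\star(\mu\star u)=\mu\star w.
\]

It remains to check the hypothesis of Lemma~\ref{lem:generic} for
$L(u,v)=F_{u,v}-F_{0,0}$. Suppose that a linear combination of the functionals
$(u,v)\mapsto L(u,v)^{(j)}(x_i)$ vanishes on $X$. Taking $u=0$ and varying $v$
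shows that the coefficients with $x_i\notin E$ vanish. All derivatives of $v$
vanish on $E$. The remaining functionals are therefore
\[
(\nu\star u)^{(j)}(x_i)\quad\text{for }x_i\in[0,2],\qquad
-(\mu\star u)^{(j)}(x_i-3)\quad\text{for }x_i\in[3,5].
\]
Up to sign, these are distinct distributions from Lemma~\ref{lem:indep}, applied
to $u$. Their coefficients vanish too, so the jet map is onto.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:all}]
After an affine change of variable, assume that $f$ is supported in $(0,1)$.
Take a cutoff $\chi$ supported in $[0,1]$ with $\chi f=f$. Apply
Proposition~\ref{prop:hide} with $(\mu,\nu)=(\delta,\varphi)$ and $w=f$, and set
\[
g(x,t)=\chi(x)\,\varphi(t)\,\bigl(F(x)+F(x+3+t)\bigr).
\]
Then $g$ is smooth and compactly supported, and
$\int g(x,t)\,dt=\chi(x)f(x)=f(x)$. It is definable from $\exp$ and
$F|_{[0,5]}$, so Theorems~\ref{thm:legal} and~\ref{thm:pfaff} finish the proof.
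\end{proof}

\section{Proof of Main Theorem~\ref{main:location}}\label{sec:location}

We begin with the positive statement. We then construct two tame functions whose
correlation realizes every finite sign pattern, and embed them in a single
density.

\subsection{TV on the line}

\begin{proof}[Proof of part (a)]
Let $\cR$ be the given structure. By o-minimality, $p$ is continuous outside a
finite set. Its distribution function $P$ is therefore definable in $\cP(\cR)$.
By uniform finiteness~\cite{vdD}, there is an $N$ such that every set
$\{t:p(t-\theta)>p(t-\theta')\}$ has at most $N$ components. Writing
$\Delta(t)=P(t-\theta)-P(t-\theta')$, we obtain
\[
\TV(p_\theta,p_{\theta'})=\sup_{t_1\le\dots\le t_{2N}}\
\sum_{i=1}^N\bigl(\Delta(t_{2i})-\Delta(t_{2i-1})\bigr).
\]
This function is definable in $\cP(\cR)$, and Theorem~\ref{thm:growth} applies.
\end{proof}

\subsection{A correlation with all sign patterns}

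\begin{lemma}\label{lem:signs}
There is $w_*\in C^\infty(\R)$ such that $h_*=\varphi\star w_*$ has the
following property. For every $n$ there are reals $x_1,\dots,x_n$ and $y_S$, for
$S\subseteq[n]$, such that $x_i+y_S\in(0,1)$ and
\[
h_*(x_i+y_S)>0\ \text{ if }i\in S,\qquad h_*(x_i+y_S)<0\ \text{ if }i\notin S.
\]
\end{lemma}

\begin{proof}
For each $n$, list the subsets of $[n]$ as $S_0,\dots,S_{2^n-1}$. Put
$d_n=4^{-n}/(2n)$, $x_i=id_n$ and $y_{S_j}=2^{-n}+jnd_n$. The sums $x_i+y_S$ are
distinct and lie in $(2^{-n},2^{1-n})$. Over all $n$ they form a sequence
$1>z_1>z_2>\cdots$ tending to $0$, with one required sign $s_j\in\{\pm1\}$ at
each $z_j$.

Let $w_j\ge0$ be a nonzero smooth function supported in $(1+z_{j+1},1+z_j)$.
Then $(\varphi\star w_j)(z_j)>0$, and $(\varphi\star w_j)(z_i)=0$ for $i>j$.
Choose $c_j>0$ successively so small that
\[
c_j\|w_j\|_{C^j}\le2^{-j},\qquad
c_j\|w_j\|_\infty\le2^{-j}c_i(\varphi\star w_i)(z_i)\quad(i<j).
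\]
The first condition makes $w_*=\sum_js_jc_jw_j$ smooth. By the second, the term
$j=i$ determines the sign of $h_*(z_i)$.
\end{proof}

Let $a(t)=\varphi(t)+\varphi(t-3)^2$. This function is smooth, nonnegative,
supported in $[0,4]$ and definable in $\R_{\exp}$.

\begin{proposition}\label{prop:corr}
For every $q\in\operatorname{span}\{1,x,x^2,e^{-x}\}$ there is a smooth function
$b$, supported in $[-1,6]$ and definable in an o-minimal expansion of
$\R_{\exp}$, such that
\[
(a\star b)(x)=q(x)+h_*(x)\qquad(0\le x\le1).
\]
\end{proposition}

\begin{proof}
The operator $\varphi\star{}$ preserves the leading term of a polynomial and
multiplies $e^{-x}$ by a positive constant. Hence $q=\varphi\star w_0$ for some
smooth $w_0$. Apply Proposition~\ref{prop:hide} with
$(\mu,\nu)=(\varphi,\varphi^2)$ and $w=w_0+w_*$. Let $b$ be the resulting $F$
times a cutoff that equals $1$ on $[0,5]$ and is supported in $[-1,6]$. For
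$x\in[0,1]$ we have $(a\star b)(x)=(\varphi\star F)(x)+(\varphi^2\star F)(x+3)$,
as required. Definability follows from Theorems~\ref{thm:legal}
and~\ref{thm:pfaff}.
\end{proof}

For each of parts (b) and (c), we will construct a density $p$ and a constant
$c>0$ with
\begin{equation}\label{eq:goal}
d\bigl(p,\;p(\cdot+(20+x)e_1)\bigr)=r-c\,h_*(x)\qquad(0\le x\le1),
\end{equation}
where $e_1$ is the first coordinate vector. This suffices. Take $x_i$ and $y_S$
from Lemma~\ref{lem:signs}. By translation invariance, the point
$\theta'=-(20+y_S)e_1$ lies in the neighborhood of $\theta=x_ie_1$ exactly when
$h_*(x_i+y_S)\ge0$, that is, when $i\in S$. So the strategic class of singletons
shatters $\{x_1e_1,\dots,x_ne_1\}$ for every $n$.

Throughout the remaining proofs, $x\in[0,1]$ and $T=20+x$.

\subsection{TV in the plane}

\begin{proof}[Proof of part (b)]
\textbf{The density.}
Take $b$ from Proposition~\ref{prop:corr} with $q(x)=x$. Fix $\varepsilon>0$
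with $\varepsilon(\|a\|_\infty+\|b\|_\infty)\le1$. Choose cutoffs
$\chi_0,\chi_1,\chi_2$ that equal $1$ on $[-1,1]$, $[-2,6]$, $[-3,8]$ and are
supported in $[-2,2]$, $[-3,7]$, $[-4,9]$, respectively, with $\chi_0$ even.
Define the nonnegative functions
\[
A(t,s)=\chi_0(s)\bigl((3+s)\chi_1(t)+\varepsilon a(t)\bigr),\qquad
B(t,s)=\chi_0(s)\bigl(3\chi_2(t)+\varepsilon b(t)\bigr).
\]
For $M\ge100$ and $\lambda\ge0$, put
\[
P(t,s)=A(t,s)+B(t-20,s)+\varepsilon^2\varphi(s-3)\rho(t)\rho(M-t)
+\lambda\varphi(s-5)\varphi(t).
\]
Let $Z=\iint P$ and $p=P/Z$. This density has the required regularity and
definability. Its TV distance from its translate by $Te_1$ is $(Z-O)/Z$, where
\[
O=\iint\min\bigl(P(t,s),P(t+T,s)\bigr)\,dt\,ds.
\]
We compute $Z-O$ separately in the strips $|s|\le2$, $3\le s\le4$ and
$5\le s\le6$.

\textbf{The first strip.}
Comparing supports shows that here the integrand of $O$ is
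$\min(A(t,s),B(t+x,s))$. If $t\notin[-2,6]$, then $a(t)=b(t+x)=0$, and either
$A(t,s)=0$ or $\chi_2(t+x)=1$. So these values of $t$ contribute an amount
independent of $x$.

If $t\in[-2,6]$, put $\alpha=\varepsilon a(t)$ and $\beta=\varepsilon b(t+x)$.
The integrand equals
\[
\chi_0(s)\Bigl(3+\tfrac12(s+\alpha+\beta)-\tfrac12|s+\alpha-\beta|\Bigr).
\]
The function $y\mapsto\int\chi_0(s)|s+y|\,ds$ is even and has second derivative
$2$ on $[-1,1]$. It therefore equals a constant plus $y^2$ there. Integration in
$s$ thus gives $c_1+c_2(\alpha+\beta)-\frac12(\alpha-\beta)^2$, with constants
$c_1,c_2$. The integrals of $\alpha,\beta,\alpha^2,\beta^2$ over $t\in[-2,6]$ do
not depend on $x$. So this strip contributes a constant minus
$\varepsilon^2(a\star b)(x)$ to $Z-O$.

\textbf{The other strips.}
At every height in $(0,1)$, the superlevel set of $\rho(t)\rho(M-t)$ is an
interval longer than $T$. Hence the second strip contributes $\varepsilon^2T$ to
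$Z-O$. The third strip has no overlap and contributes $\lambda$. Since
$(a\star b)(x)=x+h_*(x)$, we obtain
\[
\TV\bigl(p,p(\cdot+Te_1)\bigr)=\frac{C+\lambda-\varepsilon^2h_*(x)}{Z},
\]
where $C$ does not depend on $x$, $M$ or $\lambda$.

\textbf{Choosing the radius.}
We have $Z=C'+\varepsilon^2M+\lambda$ for a constant $C'$. At $M=100$, choose
$\lambda$ so large that $(C+\lambda)/Z>r$. Then increase $M$ until
$(C+\lambda)/Z=r$. This gives~\eqref{eq:goal}.
\end{proof}

\subsection{KL on the line}

\begin{proof}[Proof of part (c)]
\textbf{A plateau with exponential tails.}
Let $\omega(t)=t\rho(t)$. For $M\ge100$, put
$W_0(t)=-\omega(t-M)-\omega(-t-M)$, which vanishes on $[-M,M]$. Changing
variables at each end of the plateau gives
\[
q(x):=-\int e^{W_0(t)}W_0(t+T)\,dt
=\int_0^\infty\omega(s)e^{-\omega(s-T)}\,ds
+\int_0^\infty\omega(s)e^{-\omega(s+T)}\,ds .
\]
The last integral is a constant multiple of $e^{-T}$. The one before it equals
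\[
\int_0^1(\omega(s)-s)\,ds+\frac{T^2}2+\int_0^\infty(T+s)e^{-\omega(s)}\,ds .
\]
So $q$ belongs to $\operatorname{span}\{1,x,x^2,e^{-x}\}$ and does not depend on
$M$. Take $b$ from Proposition~\ref{prop:corr} for this $q$.

\textbf{The density.}
For $\lambda\ge0$, put
\[
V(t)=\log(1+a(t))+b(t-20)-\lambda\varphi(t-60),\qquad W=W_0+V.
\]
Let $Z=\int e^W$ and $p=e^W/Z$. This density is smooth and positive, has
exponential tails, and is definable in an o-minimal expansion of $\R_{\exp}$.

The three summands of $V$ are supported in $[0,4]$, $[19,26]$ and $[60,61]$.
These intervals and their translates by $\pm T$ lie in $[-M,M]$. If $t$ and
$t+T$ both lie in their union, then $t\in[0,4]$ and $t+T\in[19,26]$. Expanding
$e^W=e^{W_0}+(e^V-1)$ therefore gives
\[
\int e^{W(t)}W(t+T)\,dt=-q(x)+\int V+(a\star b)(x)=\int V+h_*(x).
\]
Subtracting this from $\int e^WW$ yields
\[
\KL\bigl(p,p(\cdot+T)\bigr)=\frac{C_\lambda-h_*(x)}{Z},
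\qquad
C_\lambda=\int e^{W_0}W_0+\int(e^V-1)V .
\]

\textbf{Choosing the radius.}
The constant $C_\lambda$ does not depend on $M$. It depends on $\lambda$ only
through the summand $\int\lambda\varphi\,(1-e^{-\lambda\varphi})$, which tends
to infinity with $\lambda$. Meanwhile $Z$ is nonincreasing in $\lambda$, and for
fixed $\lambda$ it equals $2M$ plus a constant. At $M=100$, choose $\lambda$
with $C_\lambda/Z>r$. Then increase $M$ until $C_\lambda/Z=r$. This
gives~\eqref{eq:goal}.
\end{proof}

\end{document}
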